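\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\srank}{\operatorname{srank}_\delta}
\newcommand{\Var}{\operatorname{TV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Bootstrapping Alone Collapses the Features\\ of Arbitrarily Wide Value Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value networks trained on their own Bellman targets often lose feature rank. We prove that bootstrapping can cause this by itself, with fixed on-policy data, exact targets and gradient flow. On Markov chains of period two, fitted Q-iteration with a randomly initialized ReLU network of width $m$ erases the features of the larger of the two classes of states once the horizon $1/(1-\gamma)$ exceeds an explicit multiple of $m$. We determine the limiting trajectory of the features and show that this scale is sharp. In one family of problems the effective rank falls from nearly full to at most two, and the values converge to a limit that is wrong at every state. The same network keeps its features and finds the correct values if it regresses on returns, or if it is trained \emph{less} in each iteration. Collapse also occurs under any number of frozen, infinitely wide ReLU layers. The cause is the signed area that the predictions sweep while following their targets. Averaging each target with the current prediction prevents the collapse at every horizon.
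\end{abstract}

\section{Introduction}

Fitted Q-iteration (FQI) solves a sequence of regression problems, each with targets computed from the previous solution. With a finite state space and a very wide network, it seems that nothing can go wrong. Every target is representable, every regression is easy at initialization, and exact value iteration is a contraction.

\citet{kumar21} observed that something does go wrong. The effective rank of the last hidden layer collapses, and the network stops fitting its targets. More gradient steps per iteration make matters worse, and regression on Monte Carlo returns is unaffected. They named this \emph{implicit under-parameterization} and attributed it to small changes that bootstrapping compounds across iterations. Their analysis leaves this explanation open. Their kernel model has fixed features, and their deep linear model postulates that each iteration minimizes the TD error plus a rank penalty. A later analysis derives stability conditions for TD learning with injected noise \citep{kumar22}. To our knowledge, no result follows a nonlinear network from a full-rank random initialization into collapse and isolates bootstrapping as the cause.

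We give such a result. On a periodic chain, the targets oscillate for about $H=1/(1-\gamma)$ iterations. The network follows them faster on some states than on others, so its predictions travel around a loop. When the predictions come back, the weights do not. Each loop displaces a unit by order $1/m$, and the displacements add up. In a ReLU network they transfer activation from one class of states to the other until almost none is left.

Our main contribution is to prove that this mechanism produces rank collapse (Theorems~\ref{thm:collapse} and~\ref{thm:deep}) and a permanent value error (Theorem~\ref{thm:fail}). We also prove that the effect disappears without bootstrapping, with a horizon $o(m)$, or with a bounded amount of on-policy training per iteration (Theorem~\ref{thm:controls}). The analysis gives the limiting feature trajectory (Theorem~\ref{thm:limit}) and a remedy (Theorem~\ref{thm:fix}).

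\section{Preliminaries}

We study policy evaluation and call the $N$ state-action pairs \emph{states}. Let $P$ be their transition matrix, $\mu>0$ the data distribution, and $D=\diag(\mu)$. We fix the true value function $Q^\star\in\R^N$ and take the rewards to be $R=(I-\gamma P)Q^\star$. Thus rewards and values stay bounded as $H=1/(1-\gamma)$ grows.

\textbf{Network.} The Q-function and the feature matrix $\Phi\in\R^{N\times m}$ are
\[
Q(s)=m^{-1/2}\sum_{j=1}^m a_j\,\sigma(w_j^\top x_s),\qquad \Phi_{sj}=m^{-1/2}\sigma(w_j^\top x_s),
\]
where $\sigma$ is the ReLU and $\sigma'(0)=0$. Both layers are trained. Units are initialized in independent pairs $(a,w)=(1,g),(-1,g)$, so that $Q_0=0$ \citep{chizat19}. Unless we say otherwise, the inputs $x_s$ are one-hot and $g\sim\mathcal N(0,\rho^2I)$ for an arbitrary $\rho>0$. As in \citet{kumar21}, $\srank(\Phi)$ is the least number of singular values that carry a fraction $1-\delta$ of their sum, with $\delta=0.01$.

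\textbf{Algorithm.} Iteration $k$ of FQI sets $y_k=R+\gamma PQ_{k-1}$. It then runs gradient flow on $\frac12\sum_s\mu_s(y_k(s)-Q(s))^2$ during the time interval $[(k-1)\tau,k\tau]$, starting from the current weights. The results are $Q_k$ and $\Phi_k$. A fixed dataset containing each transition in proportion to $\mu_sP_{ss'}$ gives exactly these gradients. The duration $\tau$ stands for the number of gradient steps per iteration.

\begin{assumption}[Period two]\label{as}
The states split into classes $A$ and $B$ of sizes $n_A>n_B$, and every transition changes class. The chain has one recurrent class, of period two, with stationary distribution $\nu$. The data distribution is uniform on each class and gives it mass $1/2$. With $v=\one_B-\one_A$, the number $\beta=\sum_s\nu_sv_sQ^\star(s)$ is nonzero.
\end{assumption}

Random walks on connected biregular bipartite graphs with unequal sides satisfy this for almost every $Q^\star$, with on-policy data $\mu=\nu$. Deterministic systems that run into a two-cycle are also allowed. Limits are taken as $m\to\infty$ with $P,\mu,Q^\star,\rho$ fixed, and ``w.h.p.'' means with probability tending to one. The constants $C_0$ and $h_*$ below depend on these fixed data and may differ between theorems.

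\section{Bootstrapping Causes Implicit Under-Parameterization}\label{sec:main}

\begin{theorem}[Rank collapse]\label{thm:collapse}
Under Assumption~\ref{as} there are $C_0,h_*<\infty$ with the following property. Let $\tau\ge C_0\log m$ and $H=hm$ for a fixed $h>h_*$. Then there is $k_*=O(m)$ such that, in probability,
\[
\sup_{k\ge k_*}\big\|(\Phi_k\Phi_k^\top)_{AA}-2^{-n_B}(\Phi_0\Phi_0^\top)_{AA}\big\|\to0 .
\]
If $2^{n_B}>N/\delta^2$, then w.h.p.\ $\srank(\Phi_0)\ge(1-2\delta)N$ and $\srank(\Phi_k)\le n_B$ for all $k\ge k_*$.
\end{theorem}

So the effective rank can fall from $0.98N$ to $O(\log N)$. The factor $2^{-n_B}$ is the fraction of units that start out inactive on all of $B$. These units keep a weak representation of $A$ alive. When there are none, FQI can fail outright.

Consider the random walk on the complete bipartite graph with two \emph{hubs} $B$ and $n\ge5$ \emph{leaves} $A$, with on-policy data. The hubs have inputs $\pm\mathbf e_0$ and the leaves have inputs $\mathbf e_1,\dots,\mathbf e_n$. Let $Q^\star$ equal $3$ on the hubs and take arbitrary values in $[1,2]$ on the leaves. Draw $g$ uniformly from $\{\pm\rho\}^{n+1}$, where $0<\rho\le1/(10N)$.

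\begin{theorem}[Convergence to wrong values]\label{thm:fail}
For this problem there are $C_0$ and $h_*\in(0,\infty)$ such that, for $\tau\ge C_0\log m$ and $H=hm$ with $h$ fixed, the following hold w.h.p.
\begin{enumerate}
\item[(i)] If $h<h_*$, then $Q_k\to Q^\star$.
\item[(ii)] If $h\ge2h_*$, then $\srank(\Phi_0)\ge n-2\delta N$, while $\srank(\Phi_k)\le2$ for all $k$ beyond some $k_*=O(m)$. Moreover, $Q_k$ converges to a limit with
\[
Q_\infty(s)\le Q^\star(s)-\gamma^{2n}\qquad\text{at every state }s .
\]
\end{enumerate}
\end{theorem}

Since $\gamma^{2n}\to1$ and $Q^\star\le3$, every value is asymptotically underestimated by at least a third.

The collapse is not particular to shallow networks or to units that switch off. Feed a trainable embedding $\xi_s=w_s/\sqrt m$, with independent $w_s\sim\mathcal N(0,I_m)$, through $L\ge2$ frozen, infinitely wide ReLU layers. Their feature map $\varphi$ satisfies \citep{cho09,daniely16}
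\[
\varphi(\xi)^\top\varphi(\xi')=|\xi||\xi'|\,\vartheta(\cos\angle(\xi,\xi')),\qquad \vartheta=\vartheta_1^{\circ L},\qquad
\vartheta_1(\psi)=\frac{\sqrt{1-\psi^2}+(\pi-\arccos\psi)\psi}{\pi}.
\]
Let $Q(s)=a^\top\varphi(\xi_s)$, start from $a=0$, and train $a$ and the $w_s$. The rows of $\Phi$ are now the $\varphi(\xi_s)$.

\begin{theorem}[Any depth]\label{thm:deep}
Under Assumption~\ref{as}, for every $L\ge2$ there are $C_0,h_*<\infty$ such that, if $\tau\ge C_0\log m$ and $H=hm$ for a fixed $h>h_*$, then w.h.p.\ $\srank(\Phi_k)\le n_B$ at some iteration $k=O(m)$. If $N\ge1/(1-\vartheta(0))$, then w.h.p.\ $\srank(\Phi_0)\ge(1-2\delta)N$, and regression on $Q^\star$ preserves this bound at all times.
\end{theorem}

Here $n_B=1$ is allowed, so the effective rank can reach one.

\subsection{Understanding What the Collapse Requires}

\textbf{Is bootstrapping responsible?} Say that a run is \emph{benign} if $\sup_k\|\Phi_k-\Phi_0\|\to0$ in probability and, w.h.p., $Q_k\to Q^\star$. The next theorem removes one ingredient at a time.

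\begin{theorem}[Controls]\label{thm:controls}
Take any $P$ and $\mu>0$ with the two-layer network of Section~2, or the problem of Theorem~\ref{thm:fail}. Let $\gamma<1$ depend arbitrarily on $m$. The run is benign in each of these cases:
\begin{enumerate}
\item[(i)] the targets are the expected returns, $y_k=Q^\star$;
\item[(ii)] $\tau\ge C_0\log m$ and $H=o(m)$;
\item[(iii)] $\tau\ge C_0\log m$ and $P$ has no eigenvalue of modulus one other than $1$;
\item[(iv)] $\tau>0$ is fixed, $P$ is irreducible, and $\mu$ is its stationary distribution.
\end{enumerate}
\end{theorem}

By (ii), the critical horizon has order exactly $m$. Case (iv) covers the problem of Theorem~\ref{thm:fail}. There, raising $\tau$ from a constant to $C_0\log m$ turns a correct algorithm into an incorrect one.

\textbf{Is the nonlinearity needed?} In the deep linear model of \citet{kumar21}, changes in the spectrum cannot compound.

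\begin{proposition}\label{prop:linear}
Train the scalar-output network $W_LW_\phi$, with $W_\phi=W_{L-1}\cdots W_1$, by gradient flow on any sequence of targets. Suppose that initially $W_{i+1}^\top W_{i+1}=W_iW_i^\top$ for $i\le L-2$. Then the singular values of $W_\phi$ always satisfy $\sigma_i\ge\sigma_{i+1}(0)$, $\sigma_{i+1}\le\sigma_i(0)$, and
\[
\sigma_1^{2/(L-1)}\le\sigma_1(0)^{2/(L-1)}+|W_L(0)|^2+|W_LW_\phi|^{2/L}.
\]
\end{proposition}

\section{Theoretical Analysis of the Collapse}\label{sec:theory}

\textbf{Proof strategy.} We first express the motion of every unit through one matrix, the area swept by the predictions. We then compute this area, and finally solve the resulting equation for the features. Full proofs are in the appendices.

\subsection{Analysis via the Swept Area}

Write $\eps=m^{-1/2}$, and let $\av{\cdot}$ denote the average over units. For a unit $(a,w)$, let $z_s=\sigma(w^\top x_s)$ and $\chi_s=1\{z_s>0\}$. During iteration $k$, let $d=y_k-Q$ be the residual, $d_k$ its initial value, and $u=\eps Dd$. For both of our input encodings, gradient flow reads
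\begin{equation}\label{eq:dyn}
\dot z_s=a\chi_su_s,\qquad \dot a=u^\top z,\qquad \dot Q=KDd,\qquad K=\av{zz^\top+a^2\diag(\chi)} .
\end{equation}
Also $\eps Q=\av{az}$ and $\Phi\Phi^\top=\av{zz^\top}$. An activation that reaches zero stays there, and we say that it \emph{dies}. Define the \emph{swept area}
\[
\Omega(t)=\int_0^tVu^\top dt',\qquad V=\eps K^{-1}Q .
\]
For constant $K$ we would have $u=\dot V$, and the antisymmetric part of $\Omega$ would be the signed area of the curve $V$. Integration by parts in \eqref{eq:dyn} shows that the leading motion of a unit is $dz=-d\Omega\,z$ on its active coordinates. The area of one swing of the targets along $v$ turns out to be the antisymmetric matrix
\[
\Gamma(K)=\tfrac12\big(DXK^{-1}-K^{-1}XD\big),\qquad X=\int_0^\infty e^{-tKD}vv^\top e^{-tDK}dt .
\]

\begin{proposition}\label{prop:area}
Let Assumption~\ref{as} hold and $H=hm$. Suppose that $Q_0=0$ and $\dot Q=KDd$ on $[0,t_\circ)$, with $\lambda_0I\preceq K\preceq CI$. Let $\tau\ge C_0\log m$ for a suitable $C_0=C_0(\lambda_0,\mu)$. Then, before $t_\circ$:
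\begin{enumerate}
\item[(a)] $|Q|\le C$ and $|d_k|+|Q_k-Q^\star|+m|Q_k-Q^\star+(\gamma P)^kQ^\star|\le Ce^{-k/2H}$.
\item[(b)] If $K$ is uniformly within $O(\eps)$ of a path of total variation $O(1/\eps)$, then
\[
\Omega(t)=\frac{4\beta^2}{m}\sum_{0\le k<t/\tau}\gamma^{2k}\,\Gamma(K(k\tau))+O(\eps).
\]
\end{enumerate}
\end{proposition}

The sum has about $H$ significant terms, which explains the scale $H\asymp m$.

\subsection{Analysis of the Limiting Features}

Call a matrix \emph{class-symmetric} if it is invariant under permutations of the states within each class. For such a $K\succ0$, let $\kappa$ be the $2\times2$ matrix of the averages of its four blocks. Lemma~\ref{lem:lump} shows that
\begin{equation}\label{eq:lump}
\Gamma(K)=\tfrac12\omega(K)J,\qquad J=\one_A\one_B^\top-\one_B\one_A^\top,\qquad
\omega(K)=\frac{\kappa_{BB}-\kappa_{AA}}{n_An_B\,\tr\kappa\,\det\kappa}.
\end{equation}
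This suggests that $\Omega\approx\alpha J$ for a scalar $\alpha$. Accordingly, on the initially active coordinates of a unit, define $\bar f(\alpha)$ by $\bar f(0)=z(0)$ and
\begin{equation}\label{eq:flow}
\frac{d\bar f_s}{d\alpha}=-\sum_{b\in B}\bar z_b\quad(s\in A),\qquad
\frac{d\bar f_b}{d\alpha}=\sum_{s\in A}\bar z_s\quad(b\in B).
\end{equation}
Here $\bar z=\sigma(\bar f)$ on those coordinates and $\bar z=0$ on the others. Let $\bar\chi=1\{\bar z>0\}$. With expectations over the initialization, set
\[
G(\alpha)=\E[\bar z\bar z^\top],\qquad \bar K(\alpha)=G(\alpha)+\E\diag(\bar\chi),\qquad
\Lambda(\alpha)=\int_0^\alpha\frac{d\alpha'}{\omega(\bar K(\alpha'))}.
\]

\begin{theorem}[Feature trajectory]\label{thm:limit}
Let Assumption~\ref{as} hold, with Gaussian initialization, $\tau\ge C_0\log m$ and $H=hm$ for any fixed $h>0$. Define $\alpha_k$ by $\Lambda(\alpha_k)=\beta^2h(1-\gamma^{2k})$. Then, in probability,
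\[
\sup_{k\ge0}\Big(\|\Phi_k\Phi_k^\top-G(\alpha_k)\|+\|K(k\tau)-\bar K(\alpha_k)\|\Big)\to0 .
\]
\end{theorem}

\textbf{Summary of the mechanism.} Initially $\kappa_{BB}>\kappa_{AA}$, so $B$ is fitted faster than $A$. Take a unit with $a>0$. When the targets rise on $B$ and fall on $A$, the weight $a$ first grows, and the activations on $A$ are then lowered with this larger gain. In the next iteration $a$ first shrinks, and they are raised with a smaller gain. The net change on $A$ is negative, and the same is true when $a<0$. This makes $A$ slower still. The flow \eqref{eq:flow} comes to rest by $\alpha=\pi/2$, and Theorem~\ref{thm:collapse} holds with $h_*=\Lambda(\pi/2)/\beta^2$.

\section{Mitigating the Collapse by Averaging Targets}

\citet{kumar21} penalize the spread of the singular values of $\Phi$, and point out that this treats a symptom. In our setting the cause is an oscillation, which the classical aperiodicity transformation \citep{schweitzer71} damps without moving the fixed point.

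\begin{theorem}\label{thm:fix}
In the setting of Theorem~\ref{thm:controls}, let $\tau\ge C_0\log m$ and use the targets $y_k=\frac12Q_{k-1}+\frac12(R+\gamma PQ_{k-1})$. Then the run is benign, however fast $H$ grows with $m$.
\end{theorem}

\section{Related Work}

The closest analyses are those of \citet{kumar21}, whose kernel model builds on \citet{mobahi20}, and \citet{kumar22}, who describe the stable fixed points of noisy TD learning and emphasize out-of-sample actions. Our collapse needs neither noise nor such actions. \citet{lyle21}, \citet{lelan23} and \citet{tang23} relate TD representations to the spectrum of $P$ when the features are free parameters. \citet{li26} prove that TD updates learn useful features in ReLU networks on a constructed family of problems. Experiments link rank collapse and lost capacity to inactive units \citep{gulcehre22,sokar23}. Outside RL, \citet{chen23} show that gradient noise attracts networks to degenerate sets, \citet{joudaki26} identify manifolds that gradient descent cannot leave, and \citet{nakatsuka26} study how task switches push preactivations down.

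Neural TD learning has convergence guarantees when the width or output scale is large for the given discount \citep{cai19,agazzi19,zhang20}. Our theorems locate the width at which lazy training \citep{jacot18,chizat19} fails for FQI, and describe what replaces it. Earlier failures of nonlinear TD include the hand-built spiral of \citet{tsitsiklis97} and the finite-step instabilities of \citet{zhang26}.

That oscillating controls produce a drift along Lie brackets, in proportion to their area, is a classical idea \citep{kurzweil87,sussmann91,lyons98}. \citet{li22} use the same brackets to study when gradient flow is a mirror flow. Here the oscillation is generated by the Bellman operator, and its area depends on the features that it changes. The balance identities we use are from \citet{arora18} and \citet{du18}.

\section{Discussion}

Bootstrapping with accurate regressions can destroy a representation that was sufficient for every target. In the two-layer setting studied here, this requires a horizon of the order of the width, and on the chains of Assumption~\ref{as} such a horizon suffices.

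The results have limits. The collapse theorems concern period two, essentially tabular inputs and gradient flow. The number of states is fixed, and the required width and $C_0$ may be exponential in it. Theorem~\ref{thm:deep} freezes the intermediate layers and does not show that the collapse persists. The mechanism relies on warm starts, so it does not explain the collapse that \citet{kumar21} observe under re-initialization. How much of the collapse on benchmarks it explains is an open empirical question.

\appendix
\part*{Appendices}

Constants $C,c>0$ do not depend on $m$, on the unit or on time, but may depend on $h$. Terms $o(1)$ tend to zero in probability, uniformly in time. $\Var$ denotes total variation.

\section{Proofs for Section~\ref{sec:theory}}

\subsection{An Exact Representation of Each Unit}

Between deaths, of which there are at most $mN$, \eqref{eq:dyn} is a smooth gradient flow of a nonnegative loss. So the solution exists for all time and $K$ is right-continuous. Each unit conserves $a^2-|z|^2$. Let $r$ be the initial norm of $(a,z)$. We work on the event $\av{r^2}\le C$, which holds w.h.p.

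Put $\lambda_0=2^{-N-3}$. Let $t_\circ$ be the infimum of the times at which $\lambda_{\min}(K)<\lambda_0$ or some unit has $|(a,z)|>2r$. Before $t_\circ$, the residual decays exponentially within each iteration, since $\frac{d}{dt}d^\top Dd=-2(Dd)^\top K(Dd)$. We choose $C_0$ so that time $C_0\log m$ reduces it by a factor of at least $m^2$. Define
\begin{equation}\label{eq:ell}
\ell(t)=\eps\int_0^t|u|\le\frac Cm\sum_{(k-1)\tau<t}|d_k|,\qquad U(t)=\int_0^tu-V(t).
\end{equation}
For an initially active coordinate let $f_s=z_s(0)+\int au_s$. Then $z_s$ is $f_s$ stopped at its first zero.

\begin{lemma}\label{lem:rep}
Before $t_\circ$,
\begin{align}
f_s&=z_s(0)+aV_s+\int a\,dU_s-\int(d\Omega\,z)_s,\label{eq:f}\\
a&=a(0)+z^\top V+\int z^\top dU-\sum_s\int a\chi_s\,d\Omega_{ss}.\label{eq:a}
\end{align}
Suppose that $|Q|\le C$. Then $|V|\le C\eps$. On an interval where $\ell$ grows by $\Delta\ell$, we have $\Var(\Omega)\le C\Delta\ell$ and $\Var(U)\le C\eps\Var(K)\le C(\eps+\Delta\ell)$, and each unit moves by at most $Cr(\eps+\Delta\ell)$.
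\end{lemma}

\begin{proof}
Substitute $u\,dt=dV+dU$ in $\int au_s$ and $\int z^\top u$, and integrate the $dV$ terms by parts using \eqref{eq:dyn}. This gives the identities. Since $\eps\dot Q=Ku$, we have $dU=-\eps\,d(K^{-1})Q$. Each activation dies at most once, so the jumps of $K$ total at most $4N\av{r^2}$. Between jumps,
\begin{equation}\label{eq:Kdot}
\dot K=\av{a(\chi\odot u)z^\top+az(\chi\odot u)^\top+2a(u^\top z)\diag(\chi)},
\end{equation}
so $|\dot K|\le C|u|$. The bounds follow.
\end{proof}

\subsection{Computing the Area}

\begin{proof}[Proof of Proposition~\ref{prop:area}]
(a) Let $e_k=Q_k-Q^\star$. Then $d_k=-(I-\gamma P)e_{k-1}$ and
\begin{equation}\label{eq:vi}
e_k=\gamma Pe_{k-1}+O(m^{-2}|e_{k-1}|).
\end{equation}
In the sup norm this gives $|e_k|\le Ce^{-k/2H}$. Unrolling \eqref{eq:vi} then gives $|e_k-(\gamma P)^ke_0|\le CHm^{-2}e^{-k/2H}$.

(b) By Assumption~\ref{as}, $P^kQ^\star=\beta_0\one+(-1)^k\beta v$ up to a geometrically small error, where $\beta_0=\nu^\top Q^\star$. Put $\Delta_k=2\beta(-\gamma)^{k-1}v$ and $\bar y_k=Q^\star-\gamma^k\beta_0\one$. By (a), $d_k=\Delta_k$ and $y_k=\bar y_k+\Delta_k/2$, up to errors whose norms have sum $O(1)$.

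Iteration $k$ contributes $\eps^2\int K^{-1}(y_k-d)d^\top D\,dt$ to $\Omega$. Freeze $K$ at its value $K_k$ at the start of the iteration, and extend the integral to infinity. By Duhamel's formula and exponential decay, the error is at most $C\eps^2(o_k+m^{-2})|d_k|$, where $o_k$ is the oscillation of $K$ in that iteration. By hypothesis $\sum_ko_k|d_k|\le C/\eps+C\eps m$, so these errors sum to $O(\eps)$. An unfinished iteration contributes $O(\eps^2)$.

For frozen $K$ we have $\int d^\top D\,dt=d_k^\top K^{-1}$. The Lyapunov equation $KDX+XDK=vv^\top$ gives $\frac12K^{-1}vv^\top K^{-1}-K^{-1}XD=\Gamma(K)$. Up to the errors above, iteration $k$ therefore contributes
\[
\eps^2K_k^{-1}\bar y_k\Delta_k^\top K_k^{-1}+4\beta^2\eps^2\gamma^{2k-2}\Gamma(K_k).
\]
In the first term, replace $K$ by the nearby path of variation $O(1/\eps)$, at a total cost of $O(\eps^3m)$. The partial sums of $\Delta_k$ are bounded and $\bar y_k$ has bounded variation. Summation by parts now bounds the sum of the first terms by $O(\eps)$.
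\end{proof}

\begin{lemma}\label{lem:lump}
Equation~\eqref{eq:lump} holds for every class-symmetric $K\succ0$.
\end{lemma}

\begin{proof}
Let $E=[\one_A,\one_B]$, $S=\diag(n_A,n_B)^{-1}$ and $\tilde v=(-1,1)^\top$. Then $DE=\frac12ES$, $KDE=\frac12E\kappa$ and $K^{-1}E=ES\kappa^{-1}$. Hence $X=ExE^\top$, where $\kappa x+x\kappa=2\tilde v\tilde v^\top$, and
\[
\Gamma=\tfrac14ES\,\kappa^{-1}Y\kappa^{-1}SE^\top,\qquad Y=\kappa x-x\kappa .
\]
Because $Y$ is antisymmetric and $2\times2$, we have $\kappa^{-1}Y\kappa^{-1}=Y/\det\kappa$ and
$(\tr\kappa)Y=\kappa Y+Y\kappa=2(\kappa\tilde v\tilde v^\top-\tilde v\tilde v^\top\kappa)$. The $AB$ entry of the last matrix is $2(\kappa_{BB}-\kappa_{AA})$.
\end{proof}

\subsection{Comparison with the Limiting Flow}

This subsection applies to both the Gaussian and the sign initialization. In both, $\bar K$ is class-symmetric and $\kappa_{BB}>\kappa_{AA}$ at $\alpha=0$. Indeed, in the Gaussian case the diagonal block of a class of size $n'$ has average $(\E z_s)^2+(\operatorname{Var}z_s+\frac12)/n'$. In the sign case $\kappa_{BB}>\frac14>\frac1{2n}+\rho^2\ge\kappa_{AA}$. Along \eqref{eq:flow}, activations on $A$ decrease and those on $B$ increase, so $\kappa_{BB}-\kappa_{AA}$ never decreases. Also $|\bar z|$ is conserved. Hence $\omega$ is bounded above and away from zero as long as $\bar K\succeq\lambda_0I$.

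Define $\alpha(t)$ by $\Lambda(\alpha(t))=\beta^2h(1-\gamma^{2t/\tau})$, evaluate barred quantities at $\alpha(t)$, and let
\[
\mathcal E(t)=\eps+\Var_{[0,t]}(U)+\sup_{[0,t]}|\Omega-\alpha J| .
\]
For a constant $C_1$, call a unit \emph{regular} at time $t$ if none of its $z_b(0)$, $b\in B$, lies in $(0,C_1r\mathcal E(t)]$. Let $\mathcal B(t)=\av{r^2\,1\{\text{not regular, or }\chi\ne\bar\chi\}}$.

\begin{lemma}\label{lem:compare}
For a suitable $C_1$, the following hold before $t_\circ$, as long as $\bar K\succeq\lambda_0I$.
\begin{enumerate}
\item[(a)] Every unit has $|a-a(0)|\le Cr\mathcal E$.
\item[(b)] Every regular unit has $|z-\bar z|\le Cr\mathcal E$. If it has $\chi_s\ne\bar\chi_s$, then $s\in A$ and $|\bar f_s|\le C_1r\mathcal E$.
\item[(c)] Suppose that $\av{\bar z\bar z^\top}$ and $\av{\bar\chi}$ converge to their means uniformly in $\alpha$. Then $|\Phi\Phi^\top-G|+|K-\bar K|\le C(\mathcal E+\mathcal B)+o(1)$, and
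\begin{equation}\label{eq:gron}
\mathcal E(t)\le o(1)+\frac Cm\sum_{(k-1)\tau<t}e^{-k/2H}\sup_{[(k-1)\tau,\,k\tau\wedge t]}(\mathcal E+\mathcal B).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Proposition~\ref{prop:area}(a) gives $\ell\le C$. So $\Var(\Omega)\le C$ and $\Var(K)\le C/\eps$, and Proposition~\ref{prop:area}(b) applies.

(a) Since $\Gamma$ is antisymmetric, $\Omega_{ss}=O(\eps)$. Since $\chi_s$ is the indicator of a time interval, $\int\chi_s\,d\Omega_{ss}=O(\eps)$. Write $a=a(0)+(a-a(0))$ in the last term of \eqref{eq:a} and apply Gronwall's inequality.

(b) Let $\zeta(t)=\sup_{[0,t]}\max_s|f_s-\bar f_s|$. For $s\in A$ we have $|z_s-\bar z_s|\le\zeta$. This is clear before $z_s$ dies. When it dies, $\bar f_s\le\zeta$, and $\bar f_s$ is nonincreasing. The same bound holds on $B$ until an activation on $B$ dies. By \eqref{eq:f},
\[
f_s-\bar f_s=aV_s+\int a\,dU_s-\int\big(d(\Omega-\alpha J)\,\bar z\big)_s-\int\big(d\Omega\,(z-\bar z)\big)_s .
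\]
The first three terms are $O(r\mathcal E)$; for the third, integrate by parts and use $\Var(\bar z)\le Cr$. Gronwall's inequality gives $\zeta\le C_1r\mathcal E$ up to the first death on $B$. Such a death requires $\zeta\ge\bar f_b\ge z_b(0)$, so it has not occurred in a regular unit. Finally, for $s\in A$, if $\bar f_s>\zeta$ then $f_s$ has never vanished, and if $\bar f_s<-\zeta$ then it has.

(c) The first claim follows from (a) and (b). If $(a,z,\chi)$ is replaced by $(a(0),\bar z,\bar\chi)$ in \eqref{eq:Kdot}, the two units of each pair cancel. So $|\dot K|\le C(\mathcal E+\mathcal B)|u|$ between jumps, and $\Var(U)\le C\eps+C\int(\mathcal E+\mathcal B)\,d\ell$. By \eqref{eq:lump} and the definition of $\alpha$, the Riemann sum $4\beta^2m^{-1}\sum_{k<t/\tau}\gamma^{2k}\Gamma(\bar K(\alpha(k\tau)))$ equals $\alpha(t)J+o(1)$. Here we use that $\bar K$ has bounded variation. Subtract this from Proposition~\ref{prop:area}(b) and use that $\Gamma$ is Lipschitz on $\{\lambda_0I\preceq K\preceq CI\}$.
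\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
A unit that is inactive on all of $B$ is fixed by \eqref{eq:flow}, and activations on $B$ never decrease. So $\bar K\succeq2^{-n_B-1}I\succ\lambda_0I$ for all $\alpha$, and $\alpha(t)$ is bounded.

Condition on the set of initially active coordinates. The vector field \eqref{eq:flow} is Lipschitz, vanishes at $0$ and is divergence-free. Its flow preserves volume and changes norms by bounded factors. So $\bar f(\alpha)$ has density at most $Ce^{-c|f|^2}$, and
\[
\E\big[r^2\,1\{|\bar f_s(\alpha)|\le xr\text{ for some initially active }s\}\big]\le Cx\qquad(x>0).
\]
We have $|d\bar f/d\alpha|\le Cr$. The law of large numbers on arbitrarily fine finite grids of $(\alpha,x)$, with $x\le1$, therefore bounds the empirical average by $Cx+o(1)$ uniformly; for $x>1$ this bound is trivial. It follows that $\av{\bar\chi}$ is asymptotically equicontinuous in $\alpha$, as is $\av{\bar z\bar z^\top}$. This verifies the hypothesis of Lemma~\ref{lem:compare}(c). The same bound, at $0$ and at $\alpha(t)$, gives $\mathcal B\le C\mathcal E+o(1)$.

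Now \eqref{eq:gron} and the discrete Gronwall inequality give $\mathcal E=o(1)$ before $t_\circ$. If $t_\circ$ were finite, the bounds on $f$ and $a$ would extend to it by continuity. Then $K(t_\circ)=\bar K+o(1)$, and conservation of $a^2-|z|^2$ would give $|(a,z)|\le(1+o(1))r$ for all units. By right-continuity this contradicts the definition of $t_\circ$. So $t_\circ=\infty$ w.h.p., and Lemma~\ref{lem:compare}(c) concludes.
\end{proof}

\section{Proofs of the Collapse Theorems}

\subsection{Proof of Theorem~\ref{thm:collapse}}

Along \eqref{eq:flow}, $|\bar z|$ is constant and $\frac{d}{d\alpha}\frac12|\bar z_A|^2=-\|\bar z_A\|_1\|\bar z_B\|_1\le-|\bar z_A||\bar z_B|$. If $z_B(0)\ne0$, the angle $\arctan(|\bar z_A|/|\bar z_B|)$ thus decreases at rate at least one until it vanishes. So $\bar z_A=0$ for $\alpha\ge\pi/2$. The event $z_B(0)=0$ has probability $2^{-n_B}$ and is independent of $z_A(0)$, and on it the unit is fixed. Hence $G_{AA}(\alpha)=2^{-n_B}G_{AA}(0)$ for $\alpha\ge\pi/2$. If $h>h_*=\Lambda(\pi/2)/\beta^2$, then $\alpha_k\ge\pi/2$ after $O(m)$ iterations. Theorem~\ref{thm:limit} gives the first claim.

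The singular values of $\Phi$ beyond the $n_B$-th sum to at most the nuclear norm of the rows in $A$. This is at most $(N2^{-n_B}\tr G)^{1/2}+o(1)$, since $\tr G$ is constant. All singular values sum to at least $(\tr G)^{1/2}-o(1)$. So $\srank\le n_B$ when $N2^{-n_B}<\delta^2$.

Finally, $G(0)\succeq(\frac12-\frac1{2\pi})\rho^2I\succ\frac14\rho^2I$ and $\tr G(0)=N\rho^2/2$. So w.h.p.\ all $N$ singular values of $\Phi_0$ exceed $\rho/2$ and their sum is less than $N\rho$. This gives $\srank(\Phi_0)\ge N-2\delta N$. \qed

\subsection{Proof of Theorem~\ref{thm:fail}}

With sign initialization, a positive fraction of the activations die at almost the same time, and $K$ can briefly be far from class-symmetric. The next lemma controls the sign of the area during these episodes.

\begin{lemma}\label{lem:sign}
Let $q_s=\av{a^2\chi_s}>0$ for all $s$, and suppose that every unit has $|z|^2\le a^2/(50N)$. If $s\in A$, $b\in B$ and $\mu_bq_b\ge2\mu_sq_s$, then $q_sq_b\Gamma_{sb}(K)\ge1/10$.
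\end{lemma}

\begin{proof}
Write $K=(I+E)\diag(q)$. Then $0\le E_{ij}=\av{z_iz_j}/q_j\le1/(50N)$. Let $d=e^{-tKD}v$, $\lambda_i=\mu_iq_i$, $\zeta_i=\lambda_id_i$ and $p(t)=\int_t^\infty\zeta$. Since $\dot d=-(I+E)\zeta$, we have $p=\diag(q)K^{-1}d$, and so
\[
q_sq_b\Gamma_{sb}=\frac12\int_0^\infty(\zeta_sp_b-p_s\zeta_b)\,dt .
\]
Let $\zeta^0,p^0$ be the solutions for $E=0$. They satisfy $\|\zeta_i^0\|_{L^1}=\|p_i^0\|_\infty=1$ and give the value $\frac12\frac{\lambda_b-\lambda_s}{\lambda_b+\lambda_s}\ge\frac16$. By Duhamel's formula, $\zeta_i^0-\zeta_i$ is the convolution of $(E\zeta)_i$ with the probability density $\lambda_ie^{-\lambda_it}$. Hence $\|\zeta_i-\zeta_i^0\|_{L^1}\le\frac1{50}\max_j\|\zeta_j\|_{L^1}$. It follows that $\|\zeta_i-\zeta_i^0\|_{L^1}$ and $\|p_i-p_i^0\|_\infty$ are at most $1/49$. The value therefore changes by at most $(50/49)^2-1<1/15$.
\end{proof}

\textbf{The limiting flow.} Every unit is active on exactly one hub. Say that it has \emph{type} $i$ if it is initially active on $i$ leaves. For $i\ge1$ its leaf coordinates all equal $\rho(\cos\sqrt i\alpha-i^{-1/2}\sin\sqrt i\alpha)$ until they vanish at $\alpha^{(i)}=i^{-1/2}\arctan\sqrt i$. We have $\alpha^{(n)}<\dots<\alpha^{(1)}=\pi/4$. For $\alpha<\pi/4$, the units of type $1$ ensure that $\bar K\succeq2^{-n}I$. Put $h_*=\Lambda(\pi/4)/\beta^2$.

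There are $2^N$ initial values of $(a,w)$, each with frequency $2^{-N}+o(1)$. So the hypothesis of Lemma~\ref{lem:compare}(c) holds. Units with the same initial value move together. Hence, while all $a^2\ge1/2$,
\begin{equation}\label{eq:alive}
\av{a^2\chi_s}\ge2\lambda_0\quad\text{for every state $s$ on which some unit is active.}
\end{equation}
Also $G_{AA}(0)\succeq\frac14\rho^2I$ and $\tr G(0)=N\rho^2/2$, which gives the initial rank as before.

From now on we measure time in units of $m$ iterations. Let $t_i$ be the time at which $\alpha=\alpha^{(i)}$. By Lemma~\ref{lem:rep}, on an interval of length $\eta$ before $t_\circ$,
\begin{equation}\label{eq:speed}
\Var(U),\ \Var(\Omega)\text{ and the displacement of each unit are at most }C\eta+o(1).
\end{equation}
Steps 1 and 2 show, by downward induction on $i\ge2$, that the leaf activations of type $i$ are dead by time $t_i+o(1)$ and that $\mathcal E=o(1)$ at that time.

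\textbf{Step 1: between deaths.} Fix $i\ge1$ and assume the claim for all larger types. Fix a small $\eta>0$. Up to time $t_i-\eta$, Lemma~\ref{lem:compare}(b) shows that no activation of type at most $i$ dies while $\mathcal E\le c\eta$. So $\mathcal B=0$ outside intervals of total length $o(1)$, and \eqref{eq:gron} gives $\mathcal E=o(1)$. By \eqref{eq:alive}, $t_\circ$ is not reached. Since $\eta$ is arbitrary, $t_\circ\ge t_i-o(1)$, and \eqref{eq:speed} extends $\mathcal E=o(1)$ to $[0,t_i\wedge t_\circ)$.

\textbf{Step 2: the death of a type.} Suppose that $t_\circ>t_i+\eta$. For $i\ge2$ and small $\eta$ this is automatic by \eqref{eq:alive} and \eqref{eq:speed}, because hub activations and those of type $1$ stay positive. Let $\Delta U$ and $\Delta\Omega$ be the increments over $[t_i,t_i+\eta]$, and evaluate barred quantities at $\alpha^{(i)}$. Write $\approx$ for equality up to $O(\eta^2)+o(1)$. By \eqref{eq:f}, \eqref{eq:a}, \eqref{eq:speed} and $\Omega_{ss}=O(\eps)$, at time $t_i+\eta$ we have
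\begin{equation}\label{eq:window}
a\approx a(0)+\bar z^\top\Delta U,\qquad f_s\approx\bar f_s+a(0)\Delta U_s-(\Delta\Omega\,\bar z)_s .
\end{equation}
For small $\eta$, Lemma~\ref{lem:sign} applies throughout the interval. Indeed, $|z|^2\le2N\rho^2a^2\le a^2/(50N)$, and up to $O(\eta)+o(1)$ we have $\mu_bq_b=1/8$ and $\mu_sq_s\le1/20$. Proposition~\ref{prop:area}(b) then gives $\Delta\Omega_{sb}\ge c\eta$ for all leaves $s$ and hubs $b$. For a unit of type $i$, $\bar z$ is supported on its hub, where it is at least $\rho$, and $\bar f_s=0$ on its leaves. So, for small $\eta$,
\begin{equation}\label{eq:surv}
\text{a unit of type $i$ still active on leaf $s$ at time $t_i+\eta$ has }a(0)\Delta U_s\ge c\eta .
\end{equation}
Let $\zeta_s=\av{az_s1\{\text{type }i\}}$ on the leaves and $\zeta_b=0$ on the hubs. By \eqref{eq:surv}, $\zeta^\top\Delta U\ge0$. In $\eps Q=\av{az}$, substitute \eqref{eq:window} for all other active coordinates and cancel within pairs. This gives
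\[
0\approx\bar K(\alpha^{(i)})\Delta U+\zeta .
\]
For $i\ge2$ we have $\bar K(\alpha^{(i)})\succeq2^{-n}I$, so the inner product with $\Delta U$ yields $\Delta U\approx0$. By \eqref{eq:surv}, no leaf activation of type $i$ survives. Since $\eta$ is arbitrarily small, this completes the induction.

If $h<h_*$, then $\alpha(\infty)<\pi/4$, and these two steps give $\mathcal E=o(1)$ on every bounded interval. After time $t$, $\mathcal E$ grows by at most $Ce^{-t/2h}+o(1)$ by Lemma~\ref{lem:rep}. So the activations of type $1$ survive and $t_\circ=\infty$. Proposition~\ref{prop:area}(a) proves (i).

\textbf{Step 3: a leaf loses all its units.} Let $h\ge2h_*$, and suppose that $t_\circ>t_1+2\eta$ for a small $\eta$. By \eqref{eq:surv} and \eqref{eq:speed}, on $[t_1+\eta,t_1+2\eta]$ all units active on a given leaf $s$ have one fixed sign of $a$. So $Q(s)$ cannot change sign there.

Choose a leaf $s$ that maximizes $Q^\star$, and let $\bar Q\in[1,Q^\star(s)]$ be the mean of $Q^\star$ over the leaves. By Proposition~\ref{prop:area}(a), $Q_k(s)$ is within $o(1)$ of $Q^\star(s)-3\gamma^k$ for odd $k$ and of $Q^\star(s)-\gamma^k\bar Q$ for even $k\ge2$. At time $t_1$, $\gamma^{2k}=1-h_*/h\in[\frac12,1)$. Near $t_1$ the first expression is thus negative and the second positive, both bounded away from zero. This is a contradiction. So $t_\circ=t_1+o(1)$.

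At $t_\circ$, every unit is within $o(1)$ of $(a(0),\bar z(\pi/4))$. In particular all leaf activations are $o(1)$ and all hub activations that started positive are at least $\rho-o(1)$. By \eqref{eq:alive}, the set $\mathcal D$ of leaves with no active unit is nonempty.

\textbf{Step 4: the oscillation stops.} The set $\mathcal D$ can only grow. On it $Q=0$, and the residual has no effect on the weights. Let $\Pi$ be the coordinate projection onto the other states. Suppose for now that every unit stays within $\rho/2$ of its position at $t_\circ$. By \eqref{eq:alive}, $\Pi d$ still decays exponentially within each iteration.

Let $Q^{\mathcal D}$ solve $Q^{\mathcal D}=\Pi(R+\gamma PQ^{\mathcal D})$. In an iteration during which $\mathcal D$ does not change,
\[
Q_k-Q^{\mathcal D}=\gamma\Pi P(Q_{k-1}-Q^{\mathcal D})+O(m^{-2}|Q_{k-1}-Q^{\mathcal D}|),\qquad|\Pi d_k|\le C|Q_{k-1}-Q^{\mathcal D}| .
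\]
The walk enters $\mathcal D$ within two steps with probability at least $1/n$, so $\|(\Pi P\Pi)^2\|_\infty\le1-1/n$. Hence $Q^{\mathcal D}$ is bounded, and the errors decay geometrically at a rate independent of $m$. There are at most $n$ other iterations, and each multiplies $1+|Q|$ by at most a constant. Therefore $\int_{t_\circ}^\infty|\Pi u|\le C\eps$, and each unit moves by $O(\eps)$ in total. This justifies the supposition.

So the leaf rows of $\Phi$ remain $o(1)$ while the hub rows stay bounded away from zero, which gives $\srank\le2$. Also $Q_k\to Q^{\mathcal D}$ for the final set $\mathcal D$. Its hitting time $T$ has $\E_sT\le2n$. Since $Q^\star\ge1$, Jensen's inequality gives
\[
Q^\star(s)-Q^{\mathcal D}(s)=\E_s[\gamma^TQ^\star(s_T)]\ge\gamma^{2n}.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:deep}}

We have $\vartheta(\psi)=\sum_ic_i\psi^i$ with $c_i\ge0$, $c_1>0$ and $\sum c_i=\sum ic_i=1$. These properties hold for $\vartheta_1$, because $\vartheta_1'=\frac12+\frac1\pi\arcsin$, and are preserved by composition. So we may take $\varphi(\xi)=|\xi|(\sqrt{c_i}(\xi/|\xi|)^{\otimes i})_{i\ge0}$. The Jacobian of block $i$ has squared norm at most $c_i\max(i,1)$. Hence the Jacobian $\varphi'$ is bounded and uniformly continuous on annuli, with bounds independent of $m$.

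Let $\Sigma=(\xi_s^\top\xi_{s'})$ and $\Theta=\Phi\Phi^\top$. Then $\Sigma(0)=I+o(1)$, and $\Theta\succeq c_1\Sigma$ by the Schur product theorem. With $\psi$ the cosine between $\xi_s$ and $\xi_{s'}$, put
\[
F_{ss'}=\varphi'(\xi_s)^\top\varphi(\xi_{s'})=\vartheta'(\psi)\,\xi_{s'}+\big(\vartheta(\psi)-\psi\vartheta'(\psi)\big)\frac{|\xi_{s'}|}{|\xi_s|}\,\xi_s .
\]

\textbf{The limiting flow.} Consider $d\xi_s/d\alpha=\sum_{s'}J_{s's}F_{ss'}$, started from orthonormal vectors. Its Gram matrix stays class-symmetric. Let $p_A,p_B$ be the norms in the two classes and $\psi$ the cosine across classes. Since $L\ge2$, we have $\vartheta\ge\vartheta_1(0)=1/\pi$. Direct computation gives
\[
p_A'=-n_Bp_B\vartheta(\psi),\qquad p_B'=n_Ap_A\vartheta(\psi).
\]
While $p_A$ is bounded below, the $\xi_s$ solve a linear system with bounded coefficients, so they remain linearly independent. Thus the flow continues, with $\Sigma\succ0$ and $p_B\ge1$, until $p_A$ reaches zero at some $\alpha\le\pi$. Fix an earlier $\alpha_\star$ at which $n_Ap_A<\delta$.

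For $b,b'\in B$ with cosine $\psi'$, including $b=b'$, differentiation gives
\[
\frac{d\Theta_{bb'}}{d\alpha}=2n_Ap_Ap_B\big[\vartheta(\psi)\vartheta(\psi')+(1-\psi')\vartheta'(\psi')\,\psi\vartheta'(\psi)\big].
\]
The same formula holds within $A$, with $-n_B$ in place of $n_A$. The bracket is positive. This is clear if $\psi\ge0$. If $\psi<0$, then $|\psi|\vartheta_1'(\psi)=|\psi|\arccos|\psi|/\pi\le\pi/16$. The next factor in the chain rule is at most $\vartheta_1'(1/2)=2/3$ and the others are at most $1$, so $|\psi|\vartheta'(\psi)\le\pi/24$. By convexity, $(1-\psi')\vartheta'(\psi')\le1-1/\pi$. So the bracket is at least $\pi^{-2}-(\pi-1)/24>0$.

Hence $\kappa_{BB}-\kappa_{AA}$, computed from $\Theta$, increases from its initial value $(1-\vartheta(0))(1/n_B-1/n_A)>0$. So $h_*=\beta^{-2}\int_0^{\alpha_\star}d\alpha/\omega(\Theta(\alpha))$ is finite.

\textbf{Convergence to the flow.} With $p=Dd$, gradient flow reads $\dot a=\Phi^\top p$ and $\dot\xi_s=m^{-1}p_s\varphi'(\xi_s)^\top a$. So $\dot Q=Kp$, where $K=\Theta+m^{-1}\diag(|\varphi'(\xi_s)^\top a|^2)$. Take a compact neighborhood, within the positive definite cone, of the limiting path of $\Sigma$ on $[0,\alpha_\star]$. Stop when $\Sigma$ leaves it or $|a|^2$ reaches $\sqrt m$. Until then $K=\Theta+O(\eps)$ is bounded above and below, and Proposition~\ref{prop:area}(a) gives $\int|p|\le Cm$. Moreover,
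\[
\tfrac{d}{dt}\big(|a|^2-Q^\top\Theta^{-1}Q\big)=-2Q^\top\Theta^{-1}(K-\Theta)p-Q^\top\big(\tfrac{d}{dt}\Theta^{-1}\big)Q=O\big((1+|a|^2)|p|/m\big).
\]
By Gronwall's inequality $|a|\le C$. So $\Var(\Theta)\le C$, and Proposition~\ref{prop:area}(b) applies.

Write $a=\Phi^\top\Theta^{-1}Q+a_\perp$, where $a_\perp=(I-\Pi)a$ and $\Pi$ projects onto the span of the features. Since $\dot a$ lies in that span, $\dot a_\perp=-\dot\Pi a$. Thus $\xi_s$ and $a_\perp$ move by $O(1/m)$ per iteration. Up to $O(\eps)$,
\[
\xi_s(t)-\xi_s(0)=\sum_{s'}\int F_{ss'}\,d\Omega_{s's}+\int\varphi'(\xi_s)^\top a_\perp\,\frac{p_s}{m}\,dt .
\]
The path $m^{-1}\int p$ has bounded variation. It is $O(\eps)$, as one sees by integrating $p=\Theta^{-1}\dot Q+O(\eps|p|)$ by parts. With time measured in units of $m$ iterations, the integrand $\varphi'(\xi_s)^\top a_\perp$ is asymptotically equicontinuous. Approximating it by step functions shows that the last integral is $o(1)$ on bounded intervals.

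By Arzel\`a--Ascoli and Proposition~\ref{prop:area}(b), the stopped paths $\Sigma$ have subsequential limits, and until it is stopped each limit solves
\[
\dot\Sigma_{ij}=4\beta^2e^{-2t/h}\sum_{s}\big(\Gamma_{si}(\Theta)\,F_{is}^\top\xi_j+\Gamma_{sj}(\Theta)\,F_{js}^\top\xi_i\big),\qquad\Sigma(0)=I .
\]
The right side is a smooth function of $\Sigma\succ0$ and commutes with permutations within classes. So the solution is unique and class-symmetric. By \eqref{eq:lump}, it is the limiting flow run at speed $\dot\alpha=2\beta^2e^{-2t/h}\omega$. For $h>h_*$ it reaches $\alpha_\star$ in finite time, before being stopped. There the rows of $\Phi$ in $A$ have nuclear norm at most $n_Ap_A<\delta$, while $\Phi$ has nuclear norm at least $p_B\ge1$. So $\srank\le n_B$ w.h.p.

At $\Sigma=I$, the matrix $\Phi$ has $N-1$ singular values equal to $\sqrt{1-\vartheta(0)}$ and a larger one that is at most $\sqrt N$. If $N(1-\vartheta(0))\ge1$, their sum is less than $2N\sqrt{1-\vartheta(0)}$, which gives the initial rank. For regression on $Q^\star$ we have $\int|p|\le C$. Then $|a|\le C$ and $\Sigma=I+o(1)$ at all times. \qed

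\section{Proofs of the Controls and of the Remedy}

\begin{proof}[Proof of Theorems~\ref{thm:controls} and~\ref{thm:fix}]
Initially $K=\bar K_0+o(1)$, where $\bar K_0=\E K(0)\succeq\frac12I$. Stop at $t_\circ$, or when $|K-\bar K_0|$ exceeds a small constant $\eta$. Suppose that until then $|Q|\le C$ and $\sum_k|d_k|=o(m)$. By \eqref{eq:ell} and Lemma~\ref{lem:rep}, every unit moves by $o(1)r$. Only activations that start in $(0,o(1)r]$ can die, so $K=\bar K_0+o(1)$ up to and including the stopping time. Hence w.h.p.\ there is no stop, and $\|\Phi_k-\Phi_0\|=o(1)$. Also $d_k\to0$, which implies $Q_k\to Q^\star$. It remains to verify the two bounds.

In case (i), $d_k$ decays geometrically, and we may regard the whole run as a single iteration. In case (ii), \eqref{eq:vi} gives $|Q|\le C$ and $\sum|d_k|\le CH$.

In the remaining cases, $e_k=Q_k-Q^\star$ satisfies $e_k-e_{k-1}=-L_k(I-\gamma P)e_{k-1}$ with $|L_k-L|\le C\eta+o(1)$. Here $L=I$ in case (iii), $L=\frac12I$ for averaged targets, and $L=I-e^{-\tau\bar K_0D}$ in case (iv). With $M=I-L(I-\gamma P)$,
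\[
e_k=Me_{k-1}+(I-LL_k^{-1})(e_k-e_{k-1}).
\]
We claim that $S=1+\sum_{i\ge0}|M^{i+1}-M^i|$ is bounded uniformly in $\gamma\in[0,1]$. Granting this, unroll the recursion and sum over finitely many completed iterations:
\[
\sum_k|e_k-e_{k-1}|\le S|e_0|+S(C\eta+o(1))\sum_k|e_k-e_{k-1}| .
\]
For small $\eta$ this gives $|Q|\le C$ and $\sum|d_k|\le C$.

To prove the claim, it suffices to split $M$ into an eigenvalue $\lambda\in[0,1]$ times a bounded spectral projection, and a part whose powers decay geometrically, uniformly in $\gamma$. This is because $\sum_i|\lambda^{i+1}-\lambda^i|\le1$. For $M=\gamma P$ in case (iii), and for $M=\frac12(I+\gamma P)$, use the projection for the semisimple eigenvalue $1$ of $P$.

In case (iv), $L$ is self-adjoint for the inner product $\langle x,x'\rangle_D=x^*Dx'$, with spectrum in $(0,1)$. Let $\|x\|_*^2=\langle x,L^{-1}x\rangle_D$ and $g=(I-\gamma P)x$. Stationarity of $\mu$ gives $\|x-g\|_D\le\|x\|_D$, so
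\[
\|Mx\|_*^2=\|x\|_*^2-2\operatorname{Re}\langle x,g\rangle_D+\langle g,Lg\rangle_D\le\|x\|_*^2-\langle g,(I-L)g\rangle_D .
\]
Thus $M$ is nonexpansive, and an eigenvalue of modulus one requires $g=0$. This happens only when $\gamma=1$ and $x$ is constant, and that eigenvalue is then simple. For $\gamma$ near $1$ it continues to a simple real eigenvalue with a bounded projection, and the rest of the spectrum stays in a fixed smaller disc. The remaining values of $\gamma$ form a compact set on which $M$ is a strict contraction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $a=W_L^\top$ and $M=W_{L-1}W_{L-1}^\top$. Gradient flow conserves every $W_{i+1}^\top W_{i+1}-W_iW_i^\top$ \citep{arora18}. Hence $W_\phi W_\phi^\top=M^{L-1}$ and $M=M_0-a_0a_0^\top+aa^\top$. Interlacing for rank-one updates gives the first two inequalities. By Jensen's inequality,
\[
|W_LW_\phi|^2=a^\top M^{L-1}a\ge|a|^2(|a|^2-|a_0|^2)_+^{L-1}\ge(|a|^2-|a_0|^2)_+^{L}.
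\]
Combine this with $\|M\|\le\|M_0\|+|a|^2$.
\end{proof}

\end{document}
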